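# Sharp Risk Bounds for Ridge Regression via the Subsampled Randomized Hadamard Transform

Claude

*Autonomous unpublished manuscript*

## Abstract

The SRHT-DRR algorithm of Lu, Dhillon, Foster and Ungar solves ridge regression after compressing $p$ features to $m$. Its published guarantee is a risk inflation of $1+O(\sqrt{k\log k/m})$ on every design of rank $k$. We compute the expected excess risk to first order for every design, signal and noise level, with a finite-sample error bound and a tail bound. The expected inflation is $1+O(\gamma d_e/m)$, where $d_e\le k$ is an effective dimension and $\gamma$ is an explicit factor that is bounded on well-conditioned designs. For isotropic random signals it is $1+O(k/m)$ on every design. The rate, the factor $\gamma$ and the required sketch size are optimal in the worst case. In particular, the published guarantee is false in general, and no estimator that sees the design only through an oblivious sketch can satisfy it. We give a refinement that revisits the data and does satisfy it, at a cost independent of the condition number.

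## 1 Introduction

With $n$ observations and $p\gg n$ features, most of the cost of ridge regression (RR) lies in the $O(n^2p)$ operations that form $K=XX^\top$. Lu, Dhillon, Foster and Ungar [1] replace $K$ by $K_H=X\Theta^\top\Theta X^\top$, where $\Theta$ is a Subsampled Randomized Hadamard Transform (SRHT) with $m=p_{subs}$ rows. Their main theorem states that, with probability at least $1-\delta-pe^{-k}$, the fixed design risk satisfies

$$R(K_H)\le(1-\Delta)^{-2}R(K),\qquad \Delta=C\sqrt{k\log(2k/\delta)/m}.\tag{1}$$

In this paper we show that the square root, the logarithm and the rank in (1) can all be improved, and that (1) lacks a necessary factor. Theorem 1 gives

$$\mathbb E R(K_H)\approx R(K)+\frac{p-m}{m(p-1)}\Big[d\,\lambda\,\partial_\lambda R(K)+(d-d_2)\,\lambda\,\mathbb E\|\hat\beta_\lambda\|^2\Big]$$

with an explicit error bound. Here $d$ and $d_2$ are the traces of the ridge hat matrix and of its square. The expectation over the sketch is conditional on an event of high probability, and is unconditional when $m$ is large enough. If $K+n\lambda I$ has bounded condition number $\kappa$, the theorem needs only $O(d_e)$ rows. At that size the SRHT need not be a subspace embedding.

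The penalty $\lambda\mathbb E\|\hat\beta_\lambda\|^2$ can be much larger than $R(K)$, and then (1) fails. Section 4 shows that the same failure affects every oblivious sketch. Corollary 1 improves on (1) for well-conditioned designs, and for arbitrary designs with isotropic signals. Theorem 2 gives inflation $1+\Delta$ on all instances, for a refined algorithm whose cost is logarithmic in $1/\Delta$.

### 1.1 Related Work

Replacing rank by effective dimension in spectral approximation is due to [2, 3, 4], and we take the normalization of $d_e$ from [4]. Spectral approximation controls the risk through a larger surrogate [5], which we discuss in Section 3.2.

The papers [6, 7, 8, 9] approximate the ridge coefficients with estimators that use $X$ again after sketching, and [6] includes a risk bound for its estimator. Ma, Li and Drineas [9] avoid logarithmic oversampling by using a deterministic bound on the resolvent, with order $\kappa^2d$ columns per iteration. We use the same deterministic bound, at a cost of only $\log\kappa$.

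Precise risk formulas are known for Gaussian features [10] and, asymptotically, for rotationally invariant or free sketches [11, 12]. They anticipate the form of our leading term. Our theorem holds for the SRHT itself, at finite size and with no assumption on the design. The closest finite-sample work on the SRHT concerns inversion bias [13] and unregularized least squares with sketched observations [14].

Our moment bounds treat a random matrix as a multiplication operator on polynomials of low degree, as in [15, 16]. We combine this with the exchangeable pairs method of [17].

## 2 Ridge Regression via SRHT

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\langle\cdot,\cdot\rangle$ is the Frobenius inner product, and $C$ denotes universal constants, which we have not optimized.

### 2.1 Ridge Regression

Let $X\ne0$ be $n\times p$ with $p\ge n$, let $\lambda>0$, and put $\mu=n\lambda$. The RR solution is $\hat\beta_\lambda=X^\top(K+\mu I)^{-1}Y$. Let $s_1\ge\dots\ge s_k>0$ be the nonzero eigenvalues of $K$, and set $s_i=0$ for $i>k$. Define

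$$\Sigma=\operatorname{diag}\Big(\frac{s_i}{s_i+\mu}\Big)_{i\le k},\qquad T=I_k-\Sigma,\qquad \phi=\|\Sigma\|,\qquad\kappa=1+\frac{s_1}\mu,$$

$$d=\operatorname{Tr}\Sigma,\qquad d_2=\operatorname{Tr}\Sigma^2,\qquad d_e=d/\phi,\qquad d_*=d^2/d_2 .$$

Then $1\le d_e\le d_*\le k$. Also $d_e\le2d$ whenever $\mu\le s_1$.

### 2.2 Definition and Properties of SRHT

Let $p\ge2$ be a power of two, and let $h_1,\dots,h_p\in\{\pm1\}^p$ be the rows of the Walsh–Hadamard matrix $H_p$. Let $D$ be a diagonal matrix of independent random signs, and let $S$ be an independent uniform $m$-subset of $\{1,\dots,p\}$. As in [1], the SRHT $\Theta$ has rows $Dh_i/\sqrt m$ for $i\in S$. Put

$$N=\Theta^\top\Theta-I_p,\qquad \rho=\frac{p-m}{p-1}.$$

Let $\mathcal P_a$ be the span of all products of at most $a$ indicators $1\{i\in S\}$ and at most $2a$ signs $D_{jj}$. The entries of $N$ lie in $\mathcal P_1$. The next three lemmas are proved in the Supplementary Material.

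**Lemma 1.** *Let $W$ be a fixed matrix with $p$ rows, $\|W\|\le1$ and $\|W\|_F^2\le r$. Let $a\ge1$ be an integer with $a(r+a)\le m$. Every random vector $f$ with entries in $\mathcal P_{a-1}$ satisfies*

$$\mathbb E\|W^\top NWf\|^2\le110^2\,\frac{a(r+a)}m\,\mathbb E\|f\|^2 .$$

**Lemma 2.** *Let $0<\|W\|\le1$ and $\|W\|_F^2\le r\|W\|^2$. Suppose that $\theta_a:=220\sqrt{a(r+a)/m}\le1$. For every fixed matrix $F$ and all positive integers $j,q$ with $jq\le a$,*

$$\big(\mathbb E\|(W^\top NW)^jF\|_F^{2q}\big)^{1/(2q)}\le\theta_a^{\,j}\,\|W\|\,\|WF\|_F .$$

**Lemma 3.** *We have $\mathbb EN=0$. For every fixed p.s.d. matrix $M$,*

$$\Big\|\mathbb E[NMN]-\frac\rho m\operatorname{Tr}(M)I\Big\|\le\frac{2\|M\|}m .$$

### 2.3 The Algorithm

SRHT-DRR [1] forms $X_H=X\Theta^\top$ and $K_H=X_HX_H^\top$, and predicts $K_H(K_H+\mu I)^{-1}Y$. This is the case $h=0$, $t=1$ of the following procedure.

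---

**Refined SRHT-DRR**

Input: $X$, $Y$, $\lambda$, and integers $m$, $0\le h\le n$ and $t\ge1$.

- Form $A_H=K_H+\mu I$ and its Cholesky factorization $A_H=B^\top B$.
- Select a set $J$ of $h$ columns of $B$ by strong rank-revealing QR.
- Let $\alpha_0$ equal $(K_{JJ}+\mu I)^{-1}Y_J$ on $J$ and zero elsewhere.
- For $0\le i<t$, let $\alpha_{i+1}=\alpha_i+A_H^{-1}\big(Y-X(X^\top\alpha_i)-\mu\alpha_i\big)$.

Output: $\tilde\beta=X^\top\alpha_{t-1}+\Theta^\top X_H^\top(\alpha_t-\alpha_{t-1})$.

---

The iteration is the residual correction of [7]. The starting point $\alpha_0$ is what removes the dependence on $\kappa$.

For the selection step we use the theorem of Gu and Eisenstat [18] with their parameter $f=2$. In $O(n^3\log n)$ operations it finds $J$ such that the orthogonal projector $\Pi_J$ onto the selected columns satisfies

$$\|(I-\Pi_J)B\|^2\le\big(1+4h(n-h)\big)\,\sigma_{h+1}(B)^2.\tag{2}$$

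**Remark 1.** Forming $X_H$ costs $O(np\log m)$ [19]. The whole procedure therefore takes $O(np\log m+npt+h^2p+n^2m+n^3\log n)$ operations in exact arithmetic.

## 3 Theory

We use the fixed design model of [1]. Thus $Y=Z+\epsilon$ with $Z=X\beta$, where $\epsilon$ has mean zero and covariance $\sigma^2I$ and is independent of $\Theta$.

### 3.1 Risk Function for Ridge Regression

A prediction $\hat Y$ has risk $\frac1n\mathbb E_\epsilon\|\hat Y-Z\|^2$. For RR and SRHT-DRR the risks are $R(K)$ and $R(K_H)$, where [1, Lemma 2]

$$R(M)=\frac{\sigma^2}n\operatorname{Tr}[M^2(M+\mu I)^{-2}]+\frac{\mu^2}n\|(M+\mu I)^{-1}Z\|^2 .$$

We assume $R(K)>0$, since otherwise both risks vanish.

**Remark 2.** The proof of (1) takes the second term to be non-increasing in $M$, which is false. For $\mu=1$ and $Z=(18,21)^\top$, the matrices $\left(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right)\preceq\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$ give $\|(M+I)^{-1}Z\|^2=89$ and $90$ respectively.

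We work with an exact representation instead. Let $X=U\operatorname{diag}(\sqrt{s_i})V^\top$ be the thin SVD, and set

$$z=U^\top Z,\qquad W=V\Sigma^{1/2},\qquad \Xi=W^\top NW,\qquad Q=(I+\Xi)^{-1}.$$

Since $I+\Xi=T+W^\top\Theta^\top\Theta W\succeq T$, we always have $\|Q\|\le\kappa$. Direct substitution gives

$$(K+\mu I)^{-1/2}(K_H+\mu I)(K+\mu I)^{-1/2}=I+U\Xi U^\top .\tag{3}$$

Hence $K_H(K_H+\mu I)^{-1}=U(I-T^{1/2}QT^{1/2})U^\top$, and

$$nR(K_H)=\big\|\,[-Tz,\ \sigma\Sigma]-T^{1/2}(Q-I)T^{1/2}[z,\ \sigma I]\,\big\|_F^2 .\tag{4}$$

Setting $Q=I$ in (4) gives $nR(K)$.

### 3.2 Risk Inflation Bound

Let $\Lambda=\lambda\mathbb E_\epsilon\|\hat\beta_\lambda\|^2$ be the expected penalty of the true RR solution. Define

$$\omega=\frac{s_1}{s_1+\mu}\cdot\frac{\mu}{s_k+\mu}\le1,\qquad \gamma=1+\frac{\omega\Lambda}{R(K)},\qquad \Gamma=d\,\lambda\,\partial_\lambda R(K)+(d-d_2)\Lambda .$$

With $c_0=10^{-8}$, put

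$$L=\big\lfloor c_0\min\{m/d_e,\sqrt m\}\big\rfloor,\qquad \mathcal G=\{\|Q\|\le e^L\}.$$

The event $\mathcal G$ does not depend on $\beta$ or $\sigma$.

**Theorem 1.** *There is a universal constant $C_0$ with the following property. Suppose that*

$$m\ge C_0\,d_e\log\big(e\min\{\kappa,d_e\}\big).\tag{5}$$

*Then $\Pr(\mathcal G)\ge1-e^{-L}$, and $\Pr(\mathcal G)=1$ if $L\ge\log\kappa$. For every $\beta$ and $\sigma$ the following hold.*

*(a) We have $|\Gamma|\le2\gamma d_eR(K)$ and*

$$\Big|\mathbb E[R(K_H)\mid\mathcal G]-R(K)-\frac{\rho\,\Gamma}m\Big|\le C\Big(\frac1m+\Big(\frac{d_e}m\Big)^{3/2}\Big)\gamma R(K).$$

*In particular,*

$$\mathbb E[R(K_H)\mid\mathcal G]\le\Big(1+C\,\frac{\gamma d_e}m\Big)R(K).$$

*(b) For every integer $1\le l\le L$, with probability at least $1-3e^{-l}$,*

$$\Big|\frac{R(K_H)}{R(K)}-1\Big|\le C\Big(\frac{\gamma\, l(d_e+l)}m+l\sqrt{\frac\gamma m}\Big).$$

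*Proof.* We use Lemma 2 with $r=d_e$. Put $\eta=d_e/m$. We have $\theta_1^2\le C\eta$, and $\theta_{xa}\le x\theta_a$ for $x\ge1$. The choice of $c_0$ gives $\theta_{4L}\le e^{-3}$.

Because $d_e\ge\log(ed_e)$, condition (5) with $C_0$ large implies $L\ge\log(e\min\{\kappa,d_e\})\ge1$. Because $L\ge c_0\eta^{-1/2}-1$, we also have $e^{-L}\le C\eta^2$.

*Step 1: the event $\mathcal G$.* Apply Lemma 2 to $W/\sqrt\phi$ with $F=I$, $j=a=L$ and $q=1$. Markov's inequality gives

$$\Pr(\|\Xi\|>\phi/4)\le16^L\,\mathbb E\|(\Xi/\phi)^L\|_F^2\le d_ee^{-3L}.\tag{6}$$

If $L\ge\log\kappa$, then $\mathcal G$ always holds. Otherwise $L\ge\log d_e$. Since $\|\Xi\|\le1/4$ implies $\mathcal G$, (6) then gives $\Pr(\mathcal G^c)\le e^{-L}$.

*Step 2: a general form.* Let $M,P,F$ be fixed matrices with $P$ symmetric, and write $M_i,F_i$ for columns. Define

$$\Phi=\|M-P(Q-I)F\|_F^2,\qquad f_0=\sqrt\phi\,\|WF\|_F,\qquad \Psi=\|M\|_F^2+\|P\|^2f_0^2,$$

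$$g=\|WP\|_F^2\|WF\|_F^2-2d\langle M,P\Sigma F\rangle,\qquad b=\sum_i\|WPM_i\|\,\|WF_i\| .$$

Cauchy–Schwarz gives $|g|\le2d_e\Psi$ and $b\le\|M\|_F\sqrt\Psi$. We will prove that

$$\big|\mathbb E[\Phi\mid\mathcal G]-\|M\|_F^2-\rho g/m\big|\le C(m^{-1}+\eta^{3/2})\Psi,\tag{7}$$

and that, with probability at least $1-3e^{-l}$,

$$\big|\Phi-\|M\|_F^2\big|\le C\theta_l^2\Psi+Clb/\sqrt m .\tag{8}$$

Put $\Omega=\Xi^2QF$. From $Q-I=-\Xi+\Xi^2Q$ we get

$$\Phi-\|M\|_F^2=2\langle M,P\Xi F\rangle-2\langle M,P\Omega\rangle+\|P(\Xi F-\Omega)\|_F^2.\tag{9}$$

We also have the exact identity $\Xi^2Q=\sum_{j=2}^{L+1}(-\Xi)^j+Q(-\Xi)^{L+2}$, which does not require $\|\Xi\|<1$. It shows that on $\mathcal G$,

$$\|\Omega\|_F\le\sum_{j=2}^{L+2}e^{j-2}\|\Xi^jF\|_F.\tag{10}$$

*Step 3: proof of (7).* For $2\le j\le L+2$ we have $\theta_j^{\,j}\le j^2\theta_1^2e^{-3(j-2)}$. Lemma 2 and (10) therefore give

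$$\big(\mathbb E\,1_{\mathcal G}\|\Omega\|_F^2\big)^{1/2}\le C\eta f_0.\tag{11}$$

Since $\Omega=\Xi^2F-\Xi\Omega$, the right side of (9) equals $\Phi_1+\Phi_2$, where

$$\Phi_1=2\langle M,P\Xi F\rangle-2\langle M,P\Xi^2F\rangle+\|P\Xi F\|_F^2,$$

$$\Phi_2=2\langle\Xi PM,\Omega\rangle-2\langle P\Xi F,P\Omega\rangle+\|P\Omega\|_F^2 .$$

By Lemma 2, $\mathbb E\|\Xi PM\|_F^2\le C\eta\|P\|^2\|M\|_F^2$ and $\mathbb E\|\Xi F\|_F^2\le C\eta f_0^2$. Together with (11) and Cauchy–Schwarz, these give $\mathbb E\,1_{\mathcal G}|\Phi_2|\le C\eta^{3/2}\Psi$.

Lemma 3, applied to $WW^\top$ and to $WP^2W^\top$, gives $|\mathbb E\Phi_1-\rho g/m|\le4\Psi/m$. Lemma 2 with $a=2$ gives $\mathbb E\Phi_1^2\le C\eta\Psi^2$, so

$$|\mathbb E\,1_{\mathcal G^c}\Phi_1|\le C\sqrt\eta\,e^{-L/2}\Psi\le C\eta^{3/2}\Psi .$$

Thus $\mathbb E\,1_{\mathcal G}(\Phi-\|M\|_F^2)$ differs from $\rho g/m$ by at most the right side of (7). In particular it is $O(\eta\Psi)$. Multiplying by $1/\Pr(\mathcal G)=1+O(\eta^2)$ proves (7).

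*Step 4: proof of (8).* For $1\le j\le L+2$ take $q=\lceil l/j\rceil$, so that $\max\{l,j\}\le jq\le l+j\le4L$. By Lemma 2 and Markov's inequality,

$$\Pr\big(\|\Xi^jF\|_F>(e\theta_{l+j})^jf_0\big)\le e^{-2jq}\le e^{-l-j}.$$

With probability at least $1-2e^{-l}$, none of these events occurs and $\mathcal G$ holds. In that case $\|\Xi F\|_F\le C\theta_lf_0$. Using $\theta_{l+j}\le\min\{(1+j)\theta_l,e^{-3}\}$ in (10), we also get

$$\|\Omega\|_F\le e^2\theta_l^2f_0\sum_{j\ge2}(1+j)^2e^{-(j-2)}\le C\theta_l^2f_0 .$$

So the last two terms of (9) are at most $C\theta_l^2\Psi$ in absolute value.

For the first term, let $u,w\in\mathbb R^p$ be unit vectors. Apply Lemma 2 to the matrix $[u,w]/\sqrt2$ with $r=2$, $j=1$, $q=a=l$ and $F=e_2$. This gives $(\mathbb E|u^\top Nw|^{2l})^{1/(2l)}\le Cl/\sqrt m$. Now

$$\langle M,P\Xi F\rangle=\sum_i(WPM_i)^\top N(WF_i).$$

By the Minkowski and Markov inequalities, this is at most $Clb/\sqrt m$ in absolute value with probability at least $1-e^{-2l}$. This proves (8).

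*Step 5: conclusion.* Take $M=[-Tz,\sigma\Sigma]$, $P=T^{1/2}$ and $F=T^{1/2}[z,\sigma I]$. By (4), $\Phi=nR(K_H)$ and $\|M\|_F^2=nR(K)$. Moreover

$$\|WP\|_F^2=d-d_2,\qquad \|WF\|_F^2=z^\top T\Sigma z+\sigma^2\operatorname{Tr}(T\Sigma)=n\Lambda,\qquad\phi\|P\|^2=\omega .$$

Since $\lambda\partial_\lambda T=T\Sigma$,

$$-2\langle M,P\Sigma F\rangle=2z^\top T^2\Sigma z-2\sigma^2\operatorname{Tr}(T\Sigma^2)=n\lambda\,\partial_\lambda R(K).$$

Hence $g=n\Gamma$, $\Psi=n\gamma R(K)$ and $b\le n\sqrt\gamma\,R(K)$. Now (7) and (8) give (a) and (b). $\square$

In two natural settings the signal drops out of the bound. The second includes the distribution of $\beta$ used in the synthetic experiments of [1].

**Corollary 1.** *Assume (5).*

*(i) For all $\beta$ and $\sigma$, we have $\gamma\le1+s_1/s_k$.*

*(ii) Let $\beta$ be random and independent of $(\Theta,\epsilon)$, with $\mathbb E\beta\beta^\top=\tau^2I$. Write $\bar R=\mathbb E_\beta R$. For every design,*

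$$\mathbb E[\bar R(K_H)\mid\mathcal G]\le\Big(1+C\frac{d_*}m\Big)\bar R(K)\le\Big(1+C\frac km\Big)\bar R(K).$$

*Also, for integers $1\le l\le L$, with probability at least $1-6e^{-l}$,*

$$\bar R(K_H)\le\Big(1+Cl\Big(1+\frac l{d_e}\Big)\frac{d_*}m+\frac{Cl}{\sqrt m}\Big)\bar R(K).$$

*Proof.* (i) Both $\omega s_i/\mu$ and $\omega\mu/s_i$ are at most $s_1/s_k$ for $i\le k$. So $\omega T\Sigma\preceq(s_1/s_k)T^2$ and $\omega T\Sigma\preceq(s_1/s_k)\Sigma^2$. These give $\omega\Lambda\le(s_1/s_k)R(K)$.

(ii) We apply (7) and (8) to the bias and the variance separately. We have $\mathbb Ezz^\top=\tau^2\mu\Sigma T^{-1}$, so $n$ times the averaged bias is

$$\tau^2\mu\|T^{1/2}Q\Sigma^{1/2}\|_F^2=\tau^2\mu\|\Sigma^{1/2}QT^{1/2}\|_F^2 .$$

The last squared norm is $\Phi$ with $M=-(\Sigma T)^{1/2}$, $P=\Sigma^{1/2}$ and $F=T^{1/2}$. For this choice $\Psi\le2\|M\|_F^2$.

The variance is $\sigma^2\Phi/n$ with $M=\Sigma$ and $P=F=T^{1/2}$. For this choice $\Psi\le d_2+\phi d\le2(d_*/d_e)\|M\|_F^2$.

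In both cases $b=\operatorname{Tr}(\Sigma^2T)\le\|M\|_F^2$. Adding the two bounds completes the proof. $\square$

**Remark 3.** On a well-conditioned design, expected inflation $1+\Delta$ is reached with

$$m=O\big(d_e/\Delta+d_e\log(e\min\{\kappa,d_e\})\big)$$

rows, where (1) asks for order $k\log k/\Delta^2$. A guarantee at a fixed confidence level adds $O(1/\Delta^2)$ rows, with no factor of the dimension.

**Comparison with spectral approximation.** The approach of [5] bounds $R(K_H)$ in terms of the surrogate $\hat R=\lambda Z^\top(K+\mu I)^{-1}Z+\sigma^2d/n$. Such a bound does not approach $R(K)$ even when the sketch is exact. The formulas in Step 5 show that $\hat R=R(K)+\Lambda\ge\gamma R(K)$. Theorem 1 therefore gives $\mathbb E[R(K_H)\mid\mathcal G]\le R(K)+C(d_e/m)\hat R$, in which the surrogate enters only the excess risk.

### 3.3 Risk of the Refined Algorithm

**Theorem 2.** *Let $\delta,\Delta\in(0,1)$ and $\kappa_h=1+s_{h+1}/\mu$. Suppose that*

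$$m\ge C\big(d_e+\log(1/\delta)\big)\log(ed_e/\delta),\qquad 3^t\ge6n^{3/2}\sqrt{\kappa_h}/\Delta .$$

*With probability at least $1-\delta$, the prediction $X\tilde\beta$ has risk at most $(1+\Delta)R(K)$, simultaneously for all $\beta$ and $\sigma$.*

*Proof.* The hypothesis gives $L\ge\log(ed_e/\delta)$. By (6), $\|\Xi\|\le\phi/4$ with probability at least $1-\delta$, and we work on this event. Put $A=K+\mu I$, $\alpha=A^{-1}Y$ and $\|x\|_A^2=x^\top Ax$. By (3), $\frac34A\preceq A_H\preceq\frac54A$, and each iteration multiplies $\|\alpha_i-\alpha\|_A$ by at most $\phi/3$.

Since $(A\alpha_0)_J=Y_J$, the vector $\alpha_0$ minimizes $\|x-\alpha\|_A$ among vectors $x$ supported on $J$. By (2),

$$\|\alpha_0-\alpha\|_A^2\le\tfrac43\|(I-\Pi_J)B\alpha\|^2\le4n^2\kappa_h\,\mu\|\alpha\|^2 .$$

As $A\succeq\mu I$, it follows that $\|\alpha_t-\alpha\|\le2n\sqrt{\kappa_h}\,3^{-t}\phi\|\alpha\|$.

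The last iteration gives $X\tilde\beta=Y-\mu\alpha_t$, while $X\hat\beta_\lambda=Y-\mu\alpha$. Also, since $\phi^2\le\min\{1,d_2\}$,

$$\phi^2\,\mathbb E_\epsilon\|\mu\alpha\|^2\le\|Tz\|^2+n\sigma^2d_2\le n^2R(K).$$

By the triangle inequality, the square root of the risk of $X\tilde\beta$ is at most $(1+2n^{3/2}\sqrt{\kappa_h}\,3^{-t})\sqrt{R(K)}\le(1+\Delta/3)\sqrt{R(K)}$. Squaring completes the proof. $\square$

**Remark 4.** One can take $h$ to be the number of eigenvalues of $K_H$ above $2\mu$. On the event in the proof, $s_i>\mu$ for $i\le h$ and $\kappa_h\le4$, so $h\le2d$. For fixed $\delta$ the cost is then

$$O\big(np\log(n/\Delta)+d^2p+n^3\log n\big)$$

for every spectrum. When $d^2\le n\log n$ and $\Delta\ge1/n$, the part that depends on $p$ is $O(np\log n)$, as in [1].

## 4 Lower Bounds

### 4.1 Oblivious Sketches

**Theorem 3.** *Let $2\le n\le p$, $m<p$, $\lambda>0$ and $\epsilon\sim\mathcal N(0,I)$. Let $\Theta$ be any random $m\times p$ matrix drawn independently of the data. Let $\hat Y$ be any measurable function of $(\Theta,X\Theta^\top,Y)$. There are a design $X$ of rank $n$ and a vector $\beta$ such that $R(K)\le2/n$, while $\hat Y$ has risk at least $1/8$ with probability at least $1-3e^{-n/4}$ over $\Theta$.*

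*Proof.* By Fubini's theorem there is a unit vector $v$ whose projection $v_\perp$ onto $\ker\Theta$ is almost surely nonzero. Let $G$ be an independent standard Gaussian $n\times p$ matrix. Put $X=ae_1v^\top+tG$ and $\beta=bv$. We choose the positive numbers $t$, $b$ and $a$ in that order.

Write $K=uu^\top+K_0$, where $u=Xv$ and $K_0=t^2G(I-vv^\top)G^\top$. Choose $t$ so that $\|K_0\|\le\mu/n$ with probability at least $0.9$. On that event $d_2\le1+(n-1)/n^2\le5/4$, and the Sherman–Morrison formula gives $\|\mu(K+\mu I)^{-1}Z\|\le2b\mu/\|u\|$.

Let $w=b^2t^2\|v_\perp\|^2$, and choose $b$ so that $\Pr(w<9)\le e^{-n/4}/5$. Finally choose $a$ so that $\|u\|\ge4b\mu$ with probability at least $0.9$. With probability at least $0.8$ over $G$, the design has rank $n$ and $R(K)\le2/n$.

Given $(\Theta,X\Theta^\top)$, the vector $Z$ is Gaussian with covariance $wI$. Given $Y$ as well, it is Gaussian with covariance $\frac w{1+w}I$. Among balls of a given radius, the one centered at the mean has the largest Gaussian mass. So when $w\ge9$, the conditional probability that $\|\hat Y-Z\|^2\le n/4$ is at most

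$$\Pr\big(\chi_n^2\le\tfrac5{18}n\big)\le\big(\tfrac5{18}e^{13/18}\big)^{n/2}\le e^{-n/4}.$$

If the risk is below $1/8$, then $\|\hat Y-Z\|^2\le n/4$ with probability at least $1/2$ over $\epsilon$. Hence the risk is below $1/8$ with probability at most $2.4e^{-n/4}$ over $(G,\Theta)$. Conditioning on the event of probability $0.8$ raises this to at most $3e^{-n/4}$. Some $G$ in that event therefore has the stated property. $\square$

Take $n$ a large power of two, $p=n^2$, $m=p/2$ and $\delta=1/4$. Then (1) asserts inflation $1+o(1)$ with probability $3/4-o(1)$. Theorem 3 gives inflation at least $n/16$ with probability $1-o(1)$. Thus the statement (1) is false, and not only its proof.

### 4.2 The Rate

Take $\sigma=0$, $k\ge2$, $s_1=c\mu$ with $c\ge1$, and $s_2=\dots=s_k=\mu$. Let $Z$ be a top eigenvector of $K$. Then

$$\Lambda=cR(K),\qquad 1+c/4\le\gamma\le3c/2,\qquad d-d_2\ge(k-1)/4,\qquad\partial_\lambda R(K)\ge0 .$$

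Hence $\Gamma\ge\gamma d_eR(K)/12$. Suppose that (5) holds, that $m\le p/2$, and that $k$ and $m/k$ exceed a large constant. Since $k/2\le d_e\le k$, Theorem 1(a) gives

$$\mathbb E[R(K_H)\mid\mathcal G]\ge\Big(1+\frac{\gamma d_e}{48m}\Big)R(K).$$

So the rate $\gamma d_e/m$ is attained at every order of magnitude of $\gamma$.

### 4.3 The Sketch Size

The coupon collector construction described in [20] shows that (5) has the right order.

**Proposition 1.** *Let $n=k\ge4$ be a power of two, $X=\sqrt s\,[I_k,0]$, $\beta=e_1$ and $\sigma=0$, so that $d_e=k$ and $\gamma\le2$. Suppose that $m\le p/2$ and $m\le\frac18k\log\min\{\kappa,k\}$. Then $R(K_H)\ge\frac12\kappa^{3/2}R(K)$ with probability at least $1-4/\sqrt k$.*

*Proof.* The first $k$ columns of $H_p$ consist of $p/k$ stacked copies of $H_k$. Let $n_0$ count the rows of $H_k$ of which no copy is sampled. These rows give $n_0$ orthonormal null vectors of $K_H$ with entries $\pm k^{-1/2}$. Hence $R(K_H)/R(K)\ge\kappa^2n_0/k$.

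Put $x_i=p/(k(p-i))$, which is at most $2/k$ for $i<m$. A given row is missed with probability

$$\pi=\prod_{i=0}^{m-1}(1-x_i)\ge e^{-4m/k}\ge\min\{\kappa,k\}^{-1/2}.$$

Two given rows are both missed with probability $\prod_i(1-2x_i)\le\pi^2$. So $\operatorname{Var}n_0\le k\pi$, and Chebyshev's inequality gives $\Pr(n_0<k\pi/2)\le4/(k\pi)\le4/\sqrt k$. $\square$

## 5 Conclusion

The worst-case expected risk inflation of SRHT-DRR is $1+\Theta(\gamma d_e/m)$, and its first-order term has a closed form. The factor $\gamma$ cannot be dropped for any method that sees the design only through an oblivious sketch. It can be dropped after an exact fit on at most $2d$ observations and logarithmically many further passes. We do not know whether the resulting $d^2p$ term can be avoided for arbitrarily ill-conditioned designs.

## References

[1] Y. Lu, P. Dhillon, D. Foster, L. Ungar. Faster ridge regression via the subsampled randomized Hadamard transform. NIPS 2013.

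[2] M. Cohen, J. Nelson, D. Woodruff. Optimal approximate matrix product in terms of stable rank. ICALP 2016.

[3] H. Avron, K. Clarkson, D. Woodruff. Sharper bounds for regularized data fitting. APPROX/RANDOM 2017.

[4] J. Lacotte, M. Pilanci. Effective dimension adaptive sketching methods for faster regularized least-squares optimization. NeurIPS 2020.

[5] H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker, A. Zandieh. Random Fourier features for kernel ridge regression: approximation bounds and statistical guarantees. ICML 2017.

[6] S. Chen, Y. Liu, M. Lyu, I. King, S. Zhang. Fast relative-error approximation algorithm for ridge regression. UAI 2015.

[7] A. Chowdhury, J. Yang, P. Drineas. An iterative, sketching-based framework for ridge regression. ICML 2018.

[8] P. Kacham, D. Woodruff. Sketching algorithms and lower bounds for ridge regression. ICML 2022.

[9] L. Ma, Q. Li, P. Drineas. The advantages of fresh sketching for ridge regression. arXiv:2609.38565.

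[10] A. Jacot, B. Şimşek, F. Spadaro, C. Hongler, F. Gabriel. Implicit regularization of random feature models. ICML 2020.

[11] S. Liu, E. Dobriban. Ridge regression: structure, cross-validation, and sketching. ICLR 2020.

[12] P. Patil, D. LeJeune. Asymptotically free sketched ridge ensembles: risks, cross-validation, and tuning. ICLR 2024.

[13] C. Niu, Z. Liao, Z. Ling, M. Mahoney. Fundamental bias in inverting random sampling matrices with application to sub-sampled Newton. arXiv:2502.13583.

[14] C. Niu, S. Garg, M. Dereziński, Z. Liao. Debiasing random oblique projections for subsampled OLS and fast CUR in high dimensions. arXiv:2605.24955.

[15] D. Heidary. SparseStack is an optimal oblivious subspace embedding. arXiv:2609.02978.

[16] A. Bandeira, D. Kunisky, P. Nizić-Nikolac, L. Pesenti, R. Wang. Matrix concentration and equivalent operators on Fock spaces. arXiv:2610.01982.

[17] L. Mackey, M. Jordan, R. Chen, B. Farrell, J. Tropp. Matrix concentration inequalities via the method of exchangeable pairs. Ann. Probab., 2014.

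[18] M. Gu, S. Eisenstat. Efficient algorithms for computing a strong rank-revealing QR factorization. SIAM J. Sci. Comput., 1996.

[19] N. Ailon, E. Liberty. Fast dimension reduction using Rademacher series on dual BCH codes. Discrete Comput. Geom., 2009.

[20] J. Tropp. Improved analysis of the subsampled randomized Hadamard transform. Adv. Adapt. Data Anal., 2011.

[21] L. Gross. Logarithmic Sobolev inequalities. Amer. J. Math., 1975.

# Supplementary Material

## 1 Properties of SRHT

We first record two standard facts, one about the signs and one about the sample.

**Lemma 4.** *Let $\xi$ be uniform on $\{\pm1\}^p$, and let $\psi(\xi)$ be a polynomial of degree at most $b$. If $\|W\|\le1$ and $\|W\|_F^2\le r$, then*

$$\mathbb E\,\|W^\top\xi\|^2\psi^2\le(2r+8b)\,\mathbb E\psi^2 .$$

*Proof.* Assume $\mathbb E\psi^2=1$. The logarithmic Sobolev inequality on the cube [21] states that $\mathbb E\psi^2\log\psi^2\le2\sum_J|J|\hat\psi(J)^2$, where $\hat\psi(J)$ are the Fourier–Walsh coefficients. The right side is at most $2b$. For a standard Gaussian vector $\zeta$,

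$$\mathbb Ee^{\|W^\top\xi\|^2/4}=\mathbb Ee^{\xi^\top W\zeta/\sqrt2}\le\mathbb Ee^{\|W\zeta\|^2/4}=\det(I-W^\top W/2)^{-1/2}\le e^{r/2}.$$

Now apply the entropy inequality $\mathbb Eg\psi^2\le\mathbb E\psi^2\log\psi^2+\log\mathbb Ee^g$ with $g=\|W^\top\xi\|^2/4$. $\square$

For a function $f$ of $S$ and a pair $i\in S$, $j\notin S$, let $f'$ be its value after $i$ is replaced by $j$. Below, $\sum_{i,j}$ runs over all such pairs. Put $\mathcal Lf=\sum_{i,j}(f-f')$. Swaps are reversible and $S$ is uniform, so

$$\mathbb E\,g\mathcal Lf=\tfrac12\mathbb E\sum_{i,j}(f-f')(g-g').\tag{12}$$

**Lemma 5.** *We have $\mathcal L1\{i\in S\}=p\,1\{i\in S\}-m$. If $f$ has degree at most $a$ in the indicators, then $\mathbb E\sum_{i,j}(f-f')^2\le2ap\,\mathbb Ef^2$.*

*Proof.* Write $1_J=1\{J\subseteq S\}$, and let $|J|=q$. Counting the swaps that change $1_J$ gives

$$\mathcal L1_J=q(p-m)1_J-(m-q+1)\sum_{u\in J}(1_{J\setminus\{u\}}-1_J).$$

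The case $q=1$ is the first claim. In general, $\mathcal L1_J$ equals $q(p-q+1)1_J$ plus terms of lower degree. So $\mathcal L$ preserves the functions of degree at most $a$, and its eigenvalues on that space are at most $ap$. By (12) it is self-adjoint, and the second claim follows. $\square$

*Proof of Lemma 1.* In this proof write $x_i=W^\top Dh_i$, $\Sigma=W^\top W$ and $\Xi=W^\top NW$. Then

$$\sum_{i=1}^px_ix_i^\top=p\Sigma,\qquad\sum_{i\in S}x_ix_i^\top=m(\Sigma+\Xi),\qquad\Xi-\Xi'=\frac{x_ix_i^\top-x_jx_j^\top}m .$$

By Lemma 5, $\mathcal L\Xi=p\,\Xi$ for each fixed $D$.

Let $f$ have entries in $\mathcal P_a$ with $\mathbb E\|f\|^2=1$, and put $\nu=|\mathbb Ef^\top\Xi f|$. By (12), and then by reversing each swap,

$$p\,\mathbb Ef^\top\Xi f=\tfrac12\mathbb E\sum_{i,j}(f-f')^\top(\Xi-\Xi')(f+f')=\mathbb E\sum_{i,j}(f-f')^\top(\Xi-\Xi')f .$$

Cauchy–Schwarz and Lemma 5 give

$$p^2\nu^2\le2ap\cdot\frac2{m^2}\,\mathbb E\sum_{i,j}\Big(\|x_i\|^2(x_i^\top f)^2+\|x_j\|^2(x_j^\top f)^2\Big).$$

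Fix $S$ and any index $u$. The vector $Dh_u$ is uniform on the cube, and $x_u^\top f$ has degree at most $2a+1$ in its entries. By Lemma 4, inside the expectation we may replace each $\|x_u\|^2$ by $2r+8(2a+1)\le24(r+a)$. Moreover,

$$\sum_{i,j}\big((x_i^\top f)^2+(x_j^\top f)^2\big)\le pm\,f^\top(\Sigma+\Xi)f+mp\,f^\top\Sigma f,$$

and the right side has expectation at most $pm(2+\nu)$. With $y=\sqrt{a(r+a)/m}\le1$, we obtain $\nu^2\le96y^2(2+\nu)$. Hence $\nu\le96y^2+\sqrt{192}\,y\le110y$.

Consider multiplication by $\Xi$, followed by orthogonal projection onto the vectors with entries in $\mathcal P_a$. This operator is self-adjoint on that space, so by the bound on $\nu$ its norm is at most $110y$. If $f$ has entries in $\mathcal P_{a-1}$, then $\Xi f$ has entries in $\mathcal P_a$ and the projection leaves it unchanged. $\square$

*Proof of Lemma 2.* Write $\Xi=W^\top NW$. Let $\psi\in\mathcal P_{a-j}$, and let $v$ be a fixed vector with $Wv\ne0$. The matrix

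$$\widetilde W=\frac1{\sqrt2}\Big[\frac W{\|W\|},\ \frac{Wv}{\|Wv\|}\Big]$$

satisfies $\|\widetilde W\|\le1$ and $\|\widetilde W\|_F^2\le(r+1)/2\le r$. Apply Lemma 1 to $\widetilde W$, with $f$ equal to $\psi$ times the last coordinate vector. The first block of $\widetilde W^\top N\widetilde Wf$ is $\psi\,\Xi v/(2\|W\|\|Wv\|)$, so

$$\mathbb E\psi^2\|\Xi v\|^2\le\theta_a^2\|W\|^2\|Wv\|^2\,\mathbb E\psi^2 .$$

This also holds when $Wv=0$. Now apply Lemma 1 to $W$ a further $j-1$ times, and sum over the columns $v$ of $F$:

$$\mathbb E\psi^2\|\Xi^jF\|_F^2\le\theta_a^{2j}\|W\|^2\|WF\|_F^2\,\mathbb E\psi^2.\tag{13}$$

The variable $\|\Xi^jF\|_F^{2(q-1)}$ is a sum of squares of elements of $\mathcal P_{j(q-1)}\subseteq\mathcal P_{a-j}$. Summing (13) over these elements and inducting on $q$ proves the lemma. $\square$

*Proof of Lemma 3.* The diagonal of $N$ is zero. For $u\ne v$,

$$N_{uv}=D_{uu}D_{vv}\cdot\frac1m\sum_{i\in S}h_{iu}h_{iv}.$$

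The last factor is the mean of a sample drawn without replacement from a balanced $\pm1$ population, so its second moment is $\rho/m$. The signs make the entries above the diagonal centered and uncorrelated. Therefore

$$\mathbb E[NMN]=\frac\rho m\big(\operatorname{Tr}(M)I+M-2\operatorname{diag}M\big).$$

Finally, $\rho\le1$, and $\|M-2\operatorname{diag}M\|\le2\|M\|$ for p.s.d. $M$. $\square$
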